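# Compounding Occupancy Shift Is Logarithmic: Tight Certificates for Turn-Taking LLM Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

When the agents of a turn-taking team are fine-tuned one at a time, contexts sampled at the start of a stage go out of date. For $n$ agents with expected-KL radius $\delta$ and effective horizon $H=(1-\gamma)^{-1}$, the TeamTR analysis of Xie et al. (2026a) charges a penalty of order $H^2n^2\sqrt\delta$ for evaluating surrogates on these stale contexts. We determine the true order under the same trust regions. For exact or centered advantages, the penalty is $O(H^2n\delta\min\{\log n,H\})$. A team whose router performs a binary search over the update order matches this bound up to a universal constant, for all large teams and all horizons below a tower function of $\log n$. Compounding is therefore real, but it costs only a logarithmic factor. For arbitrary bounded advantage estimators and small radii, the exact order is $(Hn)^{3/2}\sqrt\delta$.

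## 1. Introduction

In a shared-context LLM team, agents take turns adding messages to a common transcript. Sequential fine-tuning updates one agent at a time, and each update changes the contexts that the others see. Xie et al. (2026a) call the resulting mismatch *compounding occupancy shift*. Their stage-wise improvement bound loses $n\sqrt\delta$ when each surrogate uses the current occupancy and $n^2\sqrt\delta$ when it uses the stage-start occupancy. This gap motivates TeamTR, which resamples after every update.

Both figures are upper bounds on the error. They leave open whether staleness compounds at all, and at what rate. Better bounds for a single update do not settle this. Each agent's trust region is measured under a different occupancy, so early updates can hide a context from a later agent's trust region while that context still counts in the stale surrogate. The question is how cheaply a team can hide contexts in this way.

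We show that hiding a set of trajectories of probability $\theta$ takes a total trajectory KL of order $\theta/\log n$. The table gives the resulting penalties for equal, small radii, in units of the advantage bound $A_{\max}$.

| Surrogate | Xie et al. (2026a) | This paper |
|---|---|---|
| Stale, exact or centered advantages | $H^2n^2\sqrt\delta$ | $H^2n\delta\min\{\log n,H\}$, tight |
| Stale, any bounded estimator | $H^2n^2\sqrt\delta$ | $H^{3/2}n^{3/2}\sqrt\delta$, tight |
| Intermediate | $H^2n\sqrt\delta$ | $H^2n\delta$ |

Our contributions are the following.

- We prove that all intermediate teams nearly dominate a fixed multiple of the stage-start trajectory law. This gives the stale-occupancy certificates above (Sec. 3.4).
- We construct teams that attain them. The logarithm appears even with a round-robin router, and it is absent when surrogates use intermediate occupancies (Sec. 3.5).
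- We show that refreshing the surrogate's occupancy every $m$ updates costs at most a factor of order $\log m$ (Sec. 4).

## 2. Related Work

**Sequential updates in teams.** The closest work is Xie et al. (2026a), whose model, trust regions and surrogates we adopt. We sharpen their Proposition 3.3 and Theorems 3.6 and 3.7. SAT (Xie et al., 2026b) proves an $n\sqrt\delta$ bound for intermediate occupancies under per-state KL constraints, and HATRPO (Kuba et al., 2022) also uses per-state constraints. A2PO (Wang et al., 2023, Theorem 2) studies the same stale surrogate for simultaneous actions. Its penalty is $4\gamma A_{\max}H^2\sum_i\alpha_i\sum_{k\le i}\alpha_k$, where $\alpha_i$ is a maximum total variation over states. This is again quadratic in $n$.

**Trust regions for one update.** The classical bounds are due to Kakade and Langford (2002), Schulman et al. (2015) and Achiam et al. (2017). Li et al. (2025) and Qi et al. (2026) improve the dependence on the horizon for language models. These results compare two policies. Our problem involves $n+1$ policies whose divergences are controlled under different laws.

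**Hybrids of interactive protocols.** A turn-taking team is a blackboard protocol, and its transcript probabilities factor over agents (Bar-Yossef et al., 2004). Jayram (2009) shows that the squared Hellinger distance caused by switching all players is at most a constant times the sum over single-player switches. There, every switch starts from the same base protocol. Here each switch starts from the previous hybrid, and a logarithm becomes necessary. Two ingredients of our proofs come from online learning: smoothing an extremum with an exponent of order $\log n$ (Gentile, 2003), and the binary-search tree for thresholds (Littlestone, 1988).

## 3. Theoretical Framework

Statements are given here and proved in Appendices A–C. Logarithms are natural unless a base is shown.

### 3.1 Turn-taking teams

Consider an MDP with countable states and actions, bounded rewards, a fixed initial law and discount $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. At each state $s$, exactly one agent $j(s)\in\{1,\dots,n\}$ acts. The router is part of the transition kernel. We write $J(\pi)$ for the discounted return, $d^\pi$ for the normalized discounted occupancy and $A^\pi$ for the advantage. As in Xie et al. (2026a), we assume $|A^\pi|\le A_{\max}$.

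Number the agents in their update order, which is arbitrary. Let $p_s$ and $q_s$ be the active agent's message laws at $s$ before and after its update. The intermediate teams are

$$
\hat\pi^i(\cdot\mid s)=\begin{cases}q_s,& j(s)\le i,\\ p_s,& j(s)>i,\end{cases}\qquad i=0,\dots,n .
$$

Thus $\hat\pi^0=\pi_{\rm cur}$ is the stage-start team and $\hat\pi^n=\bar\pi$ is the updated team. Write $d^i=d^{\hat\pi^i}$.

### 3.2 Trust regions

Let $\mathrm{kl}(s)=D_{\rm KL}(p_s\Vert q_s)$. Unless stated otherwise, we assume the TeamTR trust regions

$$
\mathbb E_{s\sim d^{i-1}}\big[\mathrm{kl}(s)\,\mathbf 1\{j(s)=i\}\big]\le\delta_i,\qquad i=1,\dots,n, \tag{1}
$$

and put $\Delta=\sum_i\delta_i$. No per-state constraint is imposed, and $0\cdot\infty=0$.

A history $h=(s_0,a_0,\dots,s_t)$ has length $|h|=t$. A function of a state is evaluated at the last state of $h$. Let $x_i(h)$ be the probability of $h$ under $\hat\pi^i$, and let $\underline x(h)=\min_i x_i(h)$. Define

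$$
\kappa_t=\sum_{|h|=t}x_{j(h)-1}(h)\,\mathrm{kl}(h),\qquad K_t=\sum_{\tau<t}\kappa_\tau .
$$

Summing (1) over agents gives

$$
\sum_t\gamma^t\kappa_t\le H\Delta,\qquad \sum_t\gamma^tK_t\le\gamma H^2\Delta. \tag{2}
$$

### 3.3 Surrogates and estimation error

Let $\widehat A_{i-1}$ estimate $A^{\hat\pi^{i-1}}$, with $|\widehat A_{i-1}|\le A_{\max}$. We treat it as a fixed function; a random estimator is replaced by its mean over the data. Set

$$
\hat f_i(s)=\mathbb E_{a\sim\hat\pi^i(\cdot\mid s)}\widehat A_{i-1}(s,a),\qquad f_i(s)=\mathbb E_{a\sim\hat\pi^i(\cdot\mid s)}A^{\hat\pi^{i-1}}(s,a).
$$

The two surrogates and the estimation error are

$$
L_i^{\rm seq}=H\,\mathbb E_{d^{i-1}}\hat f_i,\qquad L_i^{\rm stale}=H\,\mathbb E_{d^0}\hat f_i,\qquad \zeta_i=\big|\mathbb E_{d^{i-1}}[\hat f_i-f_i]\big| .
$$

We bound the stage errors

$$
\mathcal E^{\bullet}=J(\bar\pi)-J(\pi_{\rm cur})-\sum_iL_i^{\bullet},\qquad \bullet\in\{{\rm seq},{\rm stale}\}.
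$$

An estimator is *centered* if $\mathbb E_{a\sim\hat\pi^{i-1}(\cdot\mid s)}\widehat A_{i-1}(s,a)=0$ for every $s$. Exact advantages are centered. Any estimator can be centered by subtracting this mean, which shifts the surrogate by a constant and so preserves its maximizers. Theorem 3.4 applies to the result, with $\zeta_i$ computed after centering, because its proof uses only that $\widehat A_{i-1}(s,\cdot)$ has range at most $2A_{\max}$.

### 3.4 Occupancy shift and improvement lower bounds

The key lemma limits how much probability the intermediate teams can hide. The team attaining the minimum in $\underline x$ may differ from one history to the next.

**Lemma 3.1 (Common floor).** Let $\mathcal C$ be the set of histories at which some stopping rule bounded by $t$ stops. For each $\ell\in\{0,\dots,n\}$,

$$
\sum_{h\in\mathcal C}\big(x_\ell(h)-2e\,\underline x(h)\big)_+\le\frac e2\,(1+\log 2n)\,K_t .
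$$

It follows that, to leading order, the radii add inside a single square root.

**Proposition 3.2 (Within-stage drift).** For $1\le i\le n$, let $\Delta_i=\sum_{k\le i}\delta_k$. Then

$$
D_{\rm TV}(d^0,d^i)\le\eta_i:=\sqrt{2e\gamma H\Delta_i}+e(1+\log 2i)\,\gamma H\Delta_i .
$$

The next bound is a single-update estimate summed over the stage. We record it as a tool and as a baseline for the stale bounds.

**Lemma 3.3 (Intermediate occupancies).** For any bounded estimators as above,

$$
|\mathcal E^{\rm seq}|\le 8\sqrt\gamma\,A_{\max}H^2\Delta+H\sum_i\zeta_i .
$$

**Theorem 3.4 (Stage-wise bound under stale occupancies).** Suppose the estimators are centered, and let $\Lambda=\min\{\log n,3H\}$. Then

$$
\boxed{\;J(\bar\pi)-J(\pi_{\rm cur})\ \ge\ \sum_{i=1}^nL_i^{\rm stale}-e(6+\Lambda)\frac{\sqrt\gamma\,A_{\max}}{(1-\gamma)^2}\sum_{i=1}^n\delta_i-\frac1{1-\gamma}\sum_{i=1}^n\zeta_i\;}
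$$

The same two penalty terms also bound $|\mathcal E^{\rm stale}|$.

For equal radii, the stale penalty of Xie et al. is $\gamma A_{\max}H^2n(n+1)\sqrt{\delta/2}$. Ours is this quantity multiplied by

$$
\frac{\sqrt2\,e\,(6+\Lambda)}{n+1}\sqrt{\delta/\gamma}.
$$

The change from $\sqrt\delta$ to $\delta$ also matters qualitatively. Pinsker's inequality gives $L_i^{\rm seq}-H\zeta_i\le\sqrt2A_{\max}H\sqrt{\delta_i}$. Their intermediate penalty for step $i$ is $\gamma H$ times this upper bound, and their stale certificate is weaker still. Neither can therefore be positive when $\gamma\ge1/2$. With exact advantages, Theorem 3.4 is positive for all small enough steps along a smooth ascent direction, since the gain is first order and the KL is second order.

Without centering, an estimator may contain a state-dependent offset that $\zeta_i$ does not detect.

**Theorem 3.5 (Arbitrary bounded estimators).** Without any centering assumption,

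$$
|\mathcal E^{\rm stale}|\le 8\sqrt\gamma\,A_{\max}H^2\Delta+2A_{\max}H\sum_{i=1}^{n-1}\eta_i+H\sum_i\zeta_i .
$$

If $n\ge2$, $\delta_i\equiv\delta$ and $Hn\delta\le1/\log^2(2n)$, the first two terms are $O\big(A_{\max}(Hn)^{3/2}\sqrt\delta\big)$.

### 3.5 Tightness

Define the tower sequence $T_0=1$, $T_{\ell+1}=T_\ell e^{T_\ell}$. Then $T_2>41$ and $T_3>10^{19}$.

**Theorem 3.6 (The logarithm is necessary).** Let $N\ge2$ be an integer, $n\ge64^N$, $10N\le H\le T_N$ and $\delta>0$. There is a finite turn-taking MDP with $|A^\pi|\le A_{\max}$ for every $\pi$, and a stage satisfying (1) with $\delta_i\equiv\delta$, such that with exact advantages

$$
J(\bar\pi)=J(\pi_{\rm cur}),\qquad \sum_iL_i^{\rm stale}\ge\frac{A_{\max}H}{32}\min\Big\{1,\frac{NHn\delta}{80}\Big\}.
$$

If $H\ge10Nn$, the router can be taken to be round-robin.

An arbitrarily small perturbation of this stage makes the return strictly decrease. A penalty of smaller order would thus certify harmful updates.

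**Corollary 3.7 (Exact order).** Let $\mathcal W$ be the supremum of $-\mathcal E^{\rm stale}$ over all instances with $n$ agents, discount $\gamma$, advantage bound $A_{\max}$, exact advantages and radii $\delta_i\equiv\delta$. If $n\ge4096$ and $20\le H\le T_{\lfloor\log_{64}n\rfloor}$, then for every $\delta>0$,

$$
\mathcal W=\Theta\Big(A_{\max}H\min\big\{1,\ Hn\delta\min\{\log n,H\}\big\}\Big),
$$

with universal constants.

Together with Lemma 3.3, this proves that stale evaluation is worse than intermediate evaluation by an unbounded factor in the worst case.

**Proposition 3.8 (Uncentered estimators).** If $Hn\delta\le3/16$, there is an instance with $\delta_i\equiv\delta$, $\zeta_i\equiv0$ and $J\equiv0$ in which

$$
\sum_iL_i^{\rm stale}=\frac{\gamma(n-1)}{2\sqrt3}\,A_{\max}H\sqrt{Hn\delta}.
$$

So the order in Theorem 3.5 is attained for $n\ge2$, $\gamma\ge1/2$ and small $\delta$.

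## 4. Algorithm

The bounds cover a family of training loops between TeamTR and full caching. Fix a block size $m$.

1. Split the update order into consecutive blocks of at most $m$ agents.
2. At the start of each block, sample contexts from the current team.
3. Update the agents of the block in turn, evaluating their centered surrogates on those contexts and enforcing (1).

**Corollary 4.1 (Periodic resampling).** Theorem 3.4 holds for these surrogates with $\Lambda=\min\{\log m,3H\}$.

This loop still uses intermediate advantages and an intermediate KL monitor. Either can be cached too. With stage-start advantages, the agents' surrogates sum to

$$
L^{\rm cached}=H\,\mathbb E_{s\sim d^0,\,a\sim\bar\pi(\cdot\mid s)}A^{\pi_{\rm cur}}(s,a).
$$

**Proposition 4.2 (Cached advantages).** Let $\mathcal E^{\rm cached}=J(\bar\pi)-J(\pi_{\rm cur})-L^{\rm cached}$.

(a) Under (1), $|\mathcal E^{\rm cached}|\le2e(6+\min\{\log n,3H\})\sqrt\gamma A_{\max}H^2\Delta$. Theorem 3.6 also holds with $L^{\rm cached}$ in place of $\sum_iL_i^{\rm stale}$.

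(b) If (1) holds with $d^0$ in place of $d^{i-1}$, then $|\mathcal E^{\rm cached}|\le8\sqrt\gamma A_{\max}H^2\Delta$.

With cached advantages, the logarithm therefore arises exactly from measuring the surrogate and the trust region on different contexts.

## 5. Conclusion and Limitations

Under the TeamTR trust regions, stale contexts cost a factor $\min\{\log n,H\}$ beyond a penalty linear in the total radius, and this factor cannot be removed.

**Limitations.** The results concern population quantities and a single active agent per step. We ran no experiments, and worst-case bounds do not predict the empirical scaling reported by Xie et al. The constants in the lower bound are not optimized, so it is informative only for large teams. It does not cover horizons above the tower threshold, or round-robin routers with short horizons.

## A. Occupancy Shift

### A.1 Notation and standard facts

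For a function $F$ on histories, write

$$
\langle F\rangle=\sum_t\gamma^t\sum_{|h|=t}F(h).
$$

Thus $\langle x_if\rangle=H\,\mathbb E_{d^i}f$ for a function $f$ of the state. At a history $h$, with $j=j(h)$, put

$$
u_i=\sqrt{x_i},\qquad y=u_{j-1},\qquad \Omega=\sum_{i=1}^n|u_i-u_{i-1}|,\qquad v=D_{\rm TV}(p_s,q_s),
$$

where $s$ is the last state of $h$. Let $P_t^i$ be the law of the length-$t$ history under $\hat\pi^i$.

We use four standard facts:

- Pinsker's inequality, which gives $v^2\le\mathrm{kl}/2$.
- The inequality $\sum(\sqrt p-\sqrt q)^2\le D_{\rm KL}(p\Vert q)$.
- The chain rule for KL, which gives $\sum_iD_{\rm KL}(P_t^{i-1}\Vert P_t^i)=K_t$.
- The performance difference lemma (Kakade and Langford, 2002): $J(\pi')-J(\pi)=H\,\mathbb E_{s\sim d^{\pi'},a\sim\pi'}A^\pi(s,a)$.

### A.2 A power-mean potential

Fix $\lambda>0$ and positive weights $c_0,\dots,c_n$ summing to one. For $x\in[0,\infty)^{n+1}$, define

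$$
M(x)=\Big(\sum_ic_ix_i^{-\lambda}\Big)^{-1/\lambda},
$$

with $M(x)=0$ if some coordinate vanishes. This function is homogeneous of degree one, and

$$
M(x)\le\sum_ic_ix_i,\qquad M(x)\le c_i^{-1/\lambda}x_i\quad\text{for every }i. \tag{3}
$$

**Lemma A.1 (One turn).** Let $1\le j\le n$ and let $p,q$ be distributions. Set $x_i^a=x_ip(a)$ for $i<j$ and $x_i^a=x_iq(a)$ for $i\ge j$. Then

$$
\sum_aM(x^a)\ge M(x)-C\,D_{\rm KL}(p\Vert q),\qquad C=\frac{\lambda+1}{4}\,c_{j-1}^{-1/\lambda}\,x_{j-1}.
$$

*Proof.* We may assume that all $x_i>0$ and that the KL is finite, since otherwise the claim is trivial. For $w>0$, let

$$
\psi(w)=M(x_0,\dots,x_{j-1},wx_j,\dots,wx_n)=(\alpha+\beta w^{-\lambda})^{-1/\lambda},
$$

where $\alpha=\sum_{i<j}c_ix_i^{-\lambda}$ and $\beta=\sum_{i\ge j}c_ix_i^{-\lambda}$. Put $\rho=\beta w^{-\lambda}/(\alpha+\beta w^{-\lambda})$. Then $\psi'=\psi\rho/w$ and $\rho'=-\lambda\rho(1-\rho)/w$, so

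$$
-\psi''(w)=\frac{(\lambda+1)\rho(1-\rho)\psi(w)}{w^2}\le\frac C{w^2}.
$$

The last step uses $\rho(1-\rho)\le1/4$ and (3) at coordinate $j-1$, which does not depend on $w$.

Hence $F(w)=\psi(w)-C\log w$ is convex. Since $\psi$ is bounded, $F(w)\to-\infty$ as $w\to\infty$, so $F$ is also nonincreasing. Let $w(a)=q(a)/p(a)$ on the support of $p$. Then $\mathbb E_pw\le1$, and homogeneity and Jensen's inequality give

$$
\sum_aM(x^a)+C\,D_{\rm KL}(p\Vert q)=\mathbb E_pF(w)\ge F(\mathbb E_pw)\ge F(1)=M(x).\qquad\square
$$

### A.3 Proof of Lemma 3.1

Take $c_\ell=1/2$, $c_i=1/(2n)$ for $i\ne\ell$, and $\lambda=\log2n$. Then $c_i^{-1/\lambda}\le e$ for every $i$.

At length zero all teams have the same law, so $\sum_{|h|=0}M(x(h))=1$. Now replace each unstopped history $h$ by its one-step extensions, level by level. The environment transition multiplies all coordinates by the same probability, so it preserves the sum of $M$. By Lemma A.1, the action decreases this sum by at most $\frac{e(\lambda+1)}4x_{j(h)-1}(h)\,\mathrm{kl}(h)$. Therefore

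$$
\sum_{h\in\mathcal C}M(x(h))\ge1-\frac{e(\lambda+1)}4K_t .
$$

Let $G=\sum_ic_ix_i-M(x)$. Each $x_i$ sums to one over $\mathcal C$, so $\sum_{\mathcal C}G\le e(\lambda+1)K_t/4$. By (3), $G\ge0$ and $G\ge x_\ell/2-e\underline x$. Thus $(x_\ell-2e\underline x)_+\le2G$, and summing proves the lemma. $\square$

### A.4 Proof of Proposition 3.2

It suffices to treat $i=n$. For smaller $i$, assign the states of all later agents to agent 1 and set $q_s=p_s$ there. This gives an $i$-agent stage with the same teams $\hat\pi^0,\dots,\hat\pi^i$ and the same radii.

Fix $t$. Stop at the first history with $x_0>4e\underline x$, or at time $t$ if there is none. Let $B$ be the event that this inequality occurs by time $t$. At a stopped history in $B$ we have $x_0\le2(x_0-2e\underline x)$. Lemma 3.1 therefore gives

$$
P_t^0(B)\le e(1+\log2n)K_t .
$$

Before stopping, $x_0\le4e\,x_{j-1}$. By the chain rule, the KL divergence from the stopped law under $\hat\pi^0$ to the stopped law under $\hat\pi^n$ is at most $4eK_t$.

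For any event $E$ determined by time $t$, the event $E\setminus B$ is determined by the stopped history. Pinsker's inequality gives

$$
P_t^0(E)-P_t^n(E)\le P_t^0(B)+P_t^0(E\setminus B)-P_t^n(E\setminus B)\le e(1+\log2n)K_t+\sqrt{2eK_t}.
$$

Average over $t$ with weights $(1-\gamma)\gamma^t$. Jensen's inequality and (2) finish the proof. $\square$

### A.5 Path length of the intermediate teams

**Lemma A.2.** The following bounds hold:

$$
\langle\Omega^2\rangle\le4\gamma H^3\Delta,\qquad \langle y\Omega v\rangle\le\sqrt{2\gamma}\,H^2\Delta,\qquad \langle(u_j-y)^2\rangle\le\gamma H^2\Delta .
$$

*Proof.* Fix $h$ of length $t$, and let $h_\tau$ be its prefix of length $\tau<t$. With $k=j(s_\tau)$, define

$$
b_\tau(h)=\sqrt{x_{k-1}(h_\tau)}\;\Big|\sqrt{q_{s_\tau}(a_\tau)}-\sqrt{p_{s_\tau}(a_\tau)}\Big|\;\sqrt{x_k(h\mid h_\tau,a_\tau)} .
$$

Here $x_k(h\mid h_\tau,a_\tau)$ is the probability of the rest of $h$ under $\hat\pi^k$, given $(h_\tau,a_\tau)$.

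For fixed $i$, let $z_\tau$ be the square root of the probability of $h$ when actions before time $\tau$ follow $\hat\pi^{i-1}$ and the remaining actions follow $\hat\pi^i$. Then $z_0=u_i$, $z_t=u_{i-1}$, and

$$
|z_{\tau+1}-z_\tau|=b_\tau\,\mathbf 1\{j(s_\tau)=i\}.
$$

Each time step belongs to exactly one agent, so summing over $\tau$ and $i$ gives $\Omega\le\sum_{\tau<t}b_\tau$.

Summing out the continuation and comparing Hellinger distance with KL gives $\sum_{|h|=t}b_\tau^2\le\kappa_\tau$. By Minkowski's inequality,

$$
\Big(\gamma^t\sum_{|h|=t}\Omega^2\Big)^{1/2}\le\sum_{\tau<t}\gamma^{(t-\tau)/2}\sqrt{\gamma^\tau\kappa_\tau}.
$$

The right side is a convolution with a kernel of $\ell_1$ norm $\sqrt\gamma/(1-\sqrt\gamma)\le2\sqrt\gamma H$. Young's inequality and (2) give the first bound.

Pinsker's inequality and (2) give $\langle y^2v^2\rangle\le H\Delta/2$. The second bound follows by Cauchy–Schwarz.

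Finally,

$$
\sum_{|h|=t}(u_j-y)^2\le\sum_i\sum_{|h|=t}(u_i-u_{i-1})^2\le\sum_iD_{\rm KL}(P_t^{i-1}\Vert P_t^i)=K_t ,
$$

and (2) gives the third bound. $\square$

## B. Certificates: Full Proofs

We use two elementary inequalities, valid for $z,y\ge0$:

$$
|z^2-y^2|\le(z-y)^2+2y|z-y|, \tag{4}
$$

$$
|z^2-y^2|\le(z^2-2ey^2)_++(1+\sqrt{2e})\,y|z-y|. \tag{5}
$$

The first follows from $z^2-y^2=(z-y)^2+2y(z-y)$. For the second, put $b=\sqrt{2e}$. If $z\le by$, use $z+y\le(1+b)y$. If $z>by$, write $z^2-y^2=(z^2-b^2y^2)+(b^2-1)y^2$ and use $(b-1)y\le z-y$.

### B.1 Proof of Lemma 3.3

The exact advantage is centered, so

$$
f_i(s)=\mathbf 1\{j(s)=i\}\sum_a\big(q_s(a)-p_s(a)\big)A^{\hat\pi^{i-1}}(s,a),\qquad |f_i|\le2A_{\max}v\,\mathbf 1\{j=i\}. \tag{6}
$$

By the performance difference lemma, $J(\hat\pi^i)-J(\hat\pi^{i-1})=\langle x_if_i\rangle$. Also, $|L_i^{\rm seq}-\langle x_{i-1}f_i\rangle|=H\zeta_i$. Summing over $i$ gives

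$$
|\mathcal E^{\rm seq}|\le2A_{\max}\big\langle|x_j-y^2|\,v\big\rangle+H\sum_i\zeta_i . \tag{7}
$$

By (4), $v\le1$ and Lemma A.2, the bracket is at most $(\gamma+2\sqrt{2\gamma})H^2\Delta$. Since $2+4\sqrt2<8$, the lemma follows. $\square$

### B.2 Proof of Theorem 3.4

For centered estimators, the bound in (6) also holds for $\hat f_i$. Hence

$$
\sum_i|L_i^{\rm stale}-L_i^{\rm seq}|\le2A_{\max}\big\langle|x_0-y^2|\,v\big\rangle .
$$

Combining this with (7),

$$
|\mathcal E^{\rm stale}|\le2A_{\max}\langle Rv\rangle+H\sum_i\zeta_i,\qquad R=|x_0-y^2|+|x_j-y^2| .
$$

Note that $|u_0-y|+|u_j-y|\le\Omega$ and $y^2\ge\underline x$. We bound $\langle Rv\rangle$ in two ways.

*The logarithmic bound.* Apply (5) to the first term of $R$ and (4) to the second. Since $2\le1+\sqrt{2e}$ and $v\le1$,

$$
Rv\le(x_0-2e\underline x)_++(u_j-y)^2+(1+\sqrt{2e})\,y\Omega v .
$$

Use Lemma 3.1 with $\mathcal C=\{h:|h|=t\}$, then (2) and Lemma A.2. This gives

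$$
2\langle Rv\rangle\le\Big[e(1+\log2n)+2+2\sqrt2\,(1+\sqrt{2e})\Big]\sqrt\gamma\,H^2\Delta .
$$

The bracket is less than $e\log n+16.1$, and $16.1<6e$.

*The horizon bound.* Applying (4) to both terms gives $Rv\le\Omega^2+2y\Omega v$. By Lemma A.2,

$$
2\langle Rv\rangle\le(8H+4\sqrt2)\sqrt\gamma\,H^2\Delta\le e(3H+6)\sqrt\gamma\,H^2\Delta .
$$

Taking the smaller of the two bounds proves the theorem. $\square$

### B.3 Proof of Theorem 3.5

Since $|\hat f_i|\le A_{\max}$, we have $|L_i^{\rm stale}-L_i^{\rm seq}|\le2A_{\max}H\,D_{\rm TV}(d^0,d^{i-1})$. This vanishes for $i=1$. Apply Proposition 3.2 and Lemma 3.3.

In the stated range of $\delta$, each $\eta_i$ is $O(\sqrt{Hn\delta})$, and so is $H\Delta$. This gives the final assertion. $\square$

### B.4 Proofs of Corollary 4.1 and Proposition 4.2

For the corollary, fix a block. Assign all states belonging to agents outside the block to its first agent, leaving the policy at those states unchanged. The block is then a stage with at most $m$ agents. Apply Theorem 3.4 and sum over blocks.

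For Proposition 4.2(a), the performance difference lemma and the argument for (6) give

$$
|\mathcal E^{\rm cached}|\le2A_{\max}\langle R'v\rangle,\qquad R'=|x_0-y^2|+|x_n-y^2| .
$$

Again $|u_0-y|+|u_n-y|\le\Omega$, so the horizon bound of B.2 is unchanged. For the logarithmic bound, apply (5) to both terms and use Lemma 3.1 with $\ell=0$ and $\ell=n$:

$$
2\langle R'v\rangle\le\Big[2e(1+\log2n)+2\sqrt2\,(1+\sqrt{2e})\Big]\sqrt\gamma\,H^2\Delta\le2e(6+\log n)\sqrt\gamma\,H^2\Delta .
$$

The lower bound is proved in C.1.

For (b), regard the whole team as one agent. Its radius under $d^0$ is at most $\Delta$, so Lemma 3.3 applies. $\square$

## C. Worst-Case Teams

### C.1 Proof of Theorem 3.6

By scaling rewards, take $A_{\max}=1$. Put

$$
D=4N,\qquad \theta=\min\{1,NHn\delta/80\}.
$$

The first half of the team makes a set of trajectories almost invisible to the later trust regions. The second half collects surrogate gain on that set without improving the return.

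**Step 1: a schedule.** Define

$$
W_k=(1-k/N)^2\quad(0\le k\le N-1),\qquad W_{N-1+\ell}=\frac1{N^2T_\ell}\quad(\ell\ge0).
$$

The two formulas agree at $k=N-1$. Let $w_k=W_{k+1}/W_k\in(0,1)$. The divergence from a fair coin to a coin with bias $w_k/2$ is

$$
\phi_k=\frac12\log\frac1{w_k(2-w_k)}.
$$

We claim that

$$
W_k\phi_k\le\frac5{N^2}\quad\text{for all }k,\qquad 2^DW_{2N}\le\frac1{N^2H}. \tag{8}
$$

For $k\le N-2$, put $r=N-k\ge2$. Then $w_k=(1-1/r)^2\ge1/4$ and $1-w_k\le2/r$. Using $\log z\le z-1$,

$$
\phi_k\le\frac{(1-w_k)^2}{2w_k(2-w_k)}\le\frac{32}{7r^2}\le\frac5{r^2},\qquad\text{while}\qquad W_k=\frac{r^2}{N^2}.
$$

For $k=N-1+\ell$, we have $w_k=e^{-T_\ell}$. Thus $\phi_k\le T_\ell/2$ and $W_k\phi_k\le1/(2N^2)$.

Finally, $T_N\ge3N$ for $N\ge2$, so $T_{N+1}=T_Ne^{T_N}\ge H\cdot16^N$. Since $W_{2N}=1/(N^2T_{N+1})$, this proves (8).

**Step 2: the tree.** Take a complete binary tree with internal nodes at levels $0,\dots,D-1$. Let $g=\lfloor n/(D2^D)\rfloor$. Since $D2^D\le64^N\le n$, we have $g\ge n/(2D2^D)$.

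Give each internal node at level $\ell$ a group of $2^{D-1-\ell}g$ agents. Allocate consecutive indices in the order left subtree, node, right subtree. This uses the first $D2^{D-1}g\le n/2$ agents.

With probability $\theta$, an episode starts at the root. Otherwise it starts in an absorbing state with zero reward. At each internal node, the router activates a uniformly random member of that node's group, who chooses a child. If the path so far contains $k$ right turns, the old policy turns right with probability $1/2$ and the new policy with probability $w_k/2$.

Call a leaf *deep* if its path contains at least $2N$ right turns. Reaching a deep leaf means entering the loop described next, at time $D$. The other leaves are absorbing, with zero reward.

**Step 3: the loop.** At each step of the loop, the router activates a uniformly random agent $i$ among the last $\lceil n/2\rceil$. This agent either stays in the loop or exits to a payout state $B_i$. The old policy always stays, and the new policy exits with probability $1/2$.

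At $B_i$, agent $i$ chooses a reward $+1/2$ or $-1/2$, and the process is absorbed. The old policy chooses $+1/2$, and the new policy chooses uniformly. There are no other rewards, and any remaining agents never act.

**Step 4: values.** Each trajectory has at most one nonzero reward. Hence $|A^\pi|\le1$ for every $\pi$.

Under any intermediate team, only an updated agent exits the loop, and that agent's expected payout is zero. Every tree state and loop state therefore has value zero under every $\hat\pi^i$. In particular, $J(\bar\pi)=J(\pi_{\rm cur})=0$, and $f_i=0$ on the tree.

Under $\hat\pi^{i-1}$, however, $B_i$ has value $1/2$. So $f_i=\gamma/4$ at the loop state where agent $i$ is active.

**Step 5: trust regions.** We show that each agent's expected discounted sum of KL terms under $\hat\pi^{i-1}$ is at most $80\theta/(nN)$. This is at most $H\delta$, so (1) follows.

Suppose $i$ belongs to a node at level $\ell$ whose path contains $k$ right turns. The ancestors where the path turned right have smaller indices than $i$, so they have been updated. The ancestors where it turned left have larger indices, so they have not. The node is therefore reached under $\hat\pi^{i-1}$ with probability $\theta2^{-\ell}W_k$. By (8) and $2^{D-1}g\ge n/(16N)$, agent $i$'s cost is at most

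$$
\frac{\theta2^{-\ell}W_k\phi_k}{2^{D-1-\ell}g}\le\frac{5\theta}{N^2\,2^{D-1}g}\le\frac{80\theta}{nN}.
$$

Now suppose $i$ is a loop agent. All tree agents have been updated, so each deep leaf has probability at most $\theta W_{2N}$. By (8), the loop is entered with probability at most $\theta/(N^2H)$.

Once the loop is entered, agent $i$'s expected discounted number of loop turns is at most $2H/n$. Each has KL equal to $\log2$. The state $B_i$ is unreachable under $\hat\pi^{i-1}$ and costs nothing. The total is at most $2\theta\log2/(nN^2)\le80\theta/(nN)$.

**Step 6: stale surrogates.** Under $\hat\pi^0$, the turns in the tree are fair coin flips. The loop is entered with probability at least $\theta/2$ and is never left. Hence

$$
\sum_iL_i^{\rm stale}\ge\frac\theta2\,\gamma^DH\,\frac\gamma4\ge\frac{\theta H}{16},
$$

because $\gamma^{D+1}\ge1-5N/H\ge1/2$. On every state visited by $\hat\pi^0$, the active agent's advantage under $\hat\pi^0$ equals its advantage under $\hat\pi^{j(s)-1}$. Thus $L^{\rm cached}$ has the same value.

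**Step 7: round-robin routing.** Suppose $H\ge10Nn$. Let agents $1,\dots,n$ act cyclically, and let each tree level occupy one round. The environment selects one member of the node's group to make the choice, and all other agents have a single dummy action.

In each round of the loop, each of the last $\lceil n/2\rceil$ agents chooses whether to stay or exit. An exit by agent $i$ leads through dummy steps to $B_i$ at that agent's next turn.

Step 4 is unchanged except that now $f_i=\gamma^n/4$ in the loop. Step 5 remains valid because $1/(1-\gamma^n)\le2H/n$ for $n\le H$. Using also $1/(1-\gamma^n)\ge H/n$,

$$
\sum_iL_i^{\rm stale}\ge\frac\theta2\,\gamma^{Dn}\cdot\frac n2\cdot\frac{\gamma^nH}{n}\cdot\frac{\gamma^n}4\ge\frac{\theta H}{32},
$$

since $(D+2)n\le5Nn\le H/2$. Again $L^{\rm cached}$ has the same value. $\square$

To make the return strictly decrease, let each new policy choose $-1/2$ at $B_i$ with probability $1/2+\epsilon$. The trust-region costs do not change, the surrogates are continuous in $\epsilon$, and $J(\bar\pi)<0$ for every $\epsilon\in(0,1/2)$.

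### C.2 Proof of Corollary 3.7

With exact advantages, the functions $f_i$ have disjoint supports. Hence $|\sum_iL_i^{\rm stale}|\le A_{\max}H$. The performance difference lemma gives $|J(\bar\pi)-J(\pi_{\rm cur})|\le A_{\max}H$. Thus $\mathcal W\le2A_{\max}H$, and Theorem 3.4 supplies the other upper bound.

For the lower bound, take $N=\lfloor\min\{\log_{64}n,H/10\}\rfloor$. Then $N\ge2$ and $N=\Theta(\min\{\log n,H\})$. If $N=\lfloor\log_{64}n\rfloor$, then $H\le T_N$ by assumption. Otherwise $H<10(N+1)\le T_N$. In both cases Theorem 3.6 applies. $\square$

### C.3 Proof of Proposition 3.8

Let all rewards be zero, and put $\epsilon=\sqrt{Hn\delta/3}\le1/4$. At time zero, a uniformly random agent chooses one of two absorbing states, $+$ or $-$. Its probability of choosing $+$ is $1/2$ before the update and $1/2-\epsilon$ afterwards.

The divergence of this change is $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$. Each agent's decision state has occupancy $1/(Hn)$, so (1) holds.

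Choose

$$
\widehat A_{i-1}(s,a)=A_{\max}\big(\mathbf 1\{s=+\}-d^{i-1}(+)\big).
$$

This is bounded by $A_{\max}$ and has mean zero under $d^{i-1}$, so $\zeta_i=0$. Since $d^i(+)=\gamma(1/2-\epsilon i/n)$, we get $L_i^{\rm stale}=A_{\max}H\gamma\epsilon(i-1)/n$. Summing over $i$ proves the claim. $\square$
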